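\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Polar}{\operatorname{Polar}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\Heat}{\mathsf P}
\newcommand{\PP}{\mathcal P}
\newcommand{\eps}{\varepsilon}

\title{Limits of DP-MuonBC: First-Order Optimality\\ and a Threshold at Aspect Ratio Two}
\author{Claude}
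\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
DP-MuonBC uses Gaussian probes to correct the bias that privacy noise creates in an orthogonalized update. For a fixed shape and map, its order-$K$ version has bias of order $2K+2$ in the noise scale. We determine what the correction achieves for accurately orthogonalized matrices in the large-dimension limit. For square matrices we prove an exact minimax lower bound on the bias of all Gaussian-probe rules with a given coefficient mass. A first-order rule attains it, whereas order $K$ has worst-case bias $\binom{K}{\lfloor K/2\rfloor}/K$. For general shapes there is a sharp threshold. If the aspect ratio is at least two, the bias is bounded by an absolute constant and tends to zero with $K$ at every noise level. If it is less than two, the worst-case bias grows exponentially in $K$, at a rate that we identify. In that range, every sufficiently high order makes the optimizer diverge on some convex problem with no sampling error, no active clipping and a large signal-to-noise ratio.
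\end{abstract}

\section{Introduction}
Private gradient methods release a clipped gradient with Gaussian noise, and the optimizer may transform this release at no further privacy cost \citep{abadi}. Muon transforms its momentum into an approximate polar factor \citep{jordan}. Because this map $Q$ is nonlinear, centered input noise shifts the mean update. \citet{kimfan} reduce the shift by evaluating $Q$ at still noisier inputs and extrapolating to zero noise. Their method, DP-MuonBC, is the first member of a hierarchy. At noise scale $\nu$, the order-$K$ member $O^{[K]}$ satisfies
\begin{equation}
\norm{\E O^{[K]}-Q(A)}_\op\le(\nu^2/2)^{K+1}\sup_X\norm{\Delta^{K+1}Q(X)}_\op,
\qquad \norm{O^{[K]}}_\op\le2^{K+1}-1,
\label{eq:source}
\end{equation}
where $A$ is the momentum before the current noise is added.

These bounds do not say how far the method can be pushed. The supremum in \eqref{eq:source} depends on the order, the dimension and the number of Newton--Schulz steps. Kim and Fan regard $2^{K+1}-1$ as a possible cost in magnitude and variance, and their example of a harmful correction uses a cosine in place of $Q$. We ask whether higher orders, or other probe scales and weights, reduce the bias of the actual matrix map when the matrices are large. The answer depends on their shape.

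\paragraph{Contributions and scope.}
For square matrices, we show that no Gaussian-probe rule has smaller worst-case bias than a first-order rule of the same coefficient mass (Theorem~\ref{thm:square}). First-order DP-MuonBC is asymptotically unbiased when $\nu^2\norm{A^{-1}}_F^2\le1/2$, and raising the order to $K$ shrinks this range to $1/(K+1)$. For general shapes, we prove that the hierarchy has bounded bias if and only if the aspect ratio is at least two, and we find the exact growth rate otherwise (Theorem~\ref{thm:threshold}). Both cases occur in a transformer, which has square attention projections and feed-forward blocks of aspect ratio four. We then turn the instability into divergence of the optimizer, for every momentum parameter (Theorem~\ref{thm:diverge}).

The dimension tends to infinity before the order does. We assume accurate orthogonalization, which takes logarithmically many Newton--Schulz steps, so a fixed five-step map is not covered. The minimax bound concerns probe rules and does not cover arbitrary post-processing. The convergence result concerns the mean and does not control the variance of finitely many probes.

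\paragraph{Related work.}
The hierarchy is the iterated parametric bootstrap \citep{hall}. \citet{kz} analyze it in Gaussian shift models through bounds on derivatives, and \citet{schafer} proves convergence results through M\"obius inversion. Adding noise and extrapolating is also the idea of SIMEX \citep{cook}. The closest negative result we know is due to \citet{jiao}, who show that iterating the bootstrap in a binomial model leads to polynomial interpolation and can diverge. We know of no earlier lower bound for probe corrections of the polar factor, or of a threshold governed by matrix shape.

\citet{xie} describes the mean polar update at small signal and fixed shape. \citet{paquette} apply random-matrix methods to Muon's dynamics, and \citet{shanmugam} and \citet{gaponov} study orthogonalization in private training. Our starting point is the resolvent limit for information-plus-noise matrices \citep{dozier,hachem}, which we rederive for completeness. Such limits already yield consistent estimates of bilinear forms of spectral projectors under a separation condition \citep{vallet}. Those estimators use the observed eigenvalues and are not probe rules. We evaluate alternating sums by Rice's integrals \citep{flajolet}. The main new step is to continue the mean update to complex noise variance, uniformly over all spectra, in a sector that cannot be enlarged.

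\section{Probe corrections for large matrices}
\subsection{The matrix map and the probe rules}
Let $A\in\R^{m\times n}$ with $m\le n$. Conditionally on the training history and the current lot, the momentum of DP-Muon is $M=A+\nu Z$, where $A$ is fixed and $Z$ has independent standard Gaussian entries. The target is $Q(A)$.

The Smooth-NS map $Q$ of \citet{kimfan} starts from $Y=X/\sqrt{\gamma^2+\norm X_F^2}$ and applies
\[
Y\longmapsto\sum_{j=0}^{\kappa}4^{-j}\binom{2j}{j}(I-YY^\top)^jY
\]
$q$ times. We use the following facts from their Lemmas B.1 and B.3. The map is Lipschitz. It keeps the singular vectors of $X$ and replaces each singular value $\sigma$ by a number $\phi(\sigma)\in[0,1]$ with
\begin{equation}
1-\phi(\sigma)\le\exp\left(-\frac{(\kappa+1)^q\sigma^2}{\gamma^2+\norm X_F^2}\right).
\label{eq:ns}
\end{equation}
Rescaling $A$, $\nu$ and $\gamma$ together changes nothing. We therefore choose units in which
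\[
n\nu^2=1 .
\]
A singular value of $A$ is then a signal-to-noise ratio.

\begin{assumption}[Large matrices and accurate orthogonalization]
\label{ass}
As $n\to\infty$, we have $m/n\to c\in(0,1]$ and $(\kappa+1)^q/(n+\gamma^2)\to\infty$.
\end{assumption}
This assumption holds throughout, and $1/c$ is the aspect ratio. By \eqref{eq:ns}, $Q(A)$ approaches $\Polar(A)$ when the nonzero singular values of $A$ are of order one. The results of this section and the next also hold for $Q=\Polar$.

Write $\Heat_tQ(A)=\E Q(A+\sqrt t\,\nu Z)$, so that $t$ counts multiples of the privacy variance. A \emph{probe rule} $\PP$ is a finite list of real pairs $(a_j,u_j)$, independent of $n$, with $\sum_ja_j=1$ and $u_j\ge1$. Its output is $O^\PP=\sum_ja_j\widehat Q_j$. Here $\widehat Q_j$ is an average of $Q(M\pm\sqrt{u_j-1}\,\nu U)$ over any number of standard Gaussian probes $U$ independent of $M$. Thus
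\begin{equation}
\E O^\PP=\sum_ja_j\Heat_{u_j}Q(A),\qquad\norm{O^\PP}_\op\le\sum_j|a_j|.
\label{eq:rule}
\end{equation}
We call $\sum_j|a_j|$ the \emph{mass} of the rule. Two families come from \citet{kimfan}.
\begin{itemize}
\item The \emph{order-$K$ rule} has $a_j=(-1)^{j-1}\binom{K+1}{j}$ and $u_j=j$ for $1\le j\le K+1$. Order zero is DP-Muon and order one is DP-MuonBC.
\item The \emph{calibrated first-order rule} of strength $\lambda>0$ has the two pairs $(1+\lambda,1)$ and $(-\lambda,1+1/\lambda)$. Its mass is $1+2\lambda$, and $\lambda=1$ gives DP-MuonBC.
\end{itemize}

\subsection{The limiting response}
For a compactly supported probability measure $H$ on $[0,\infty)$ and $s>0$, put
\[
h(w)=\int\frac{H(d\tau)}{\tau+w},\qquad
\pi_s(dw)=\frac2\pi\,\frac{s\sqrt w}{(s^2+w)^2}\,dw .
\]
Then $\pi_s$ is a probability measure on $(0,\infty)$, and it is the image of $\pi_1$ under $w\mapsto s^2w$. For $t>0$ let $w_0=\inf\{w>0:ct\,h(w)+(1-c)t/w<1\}$, and define
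\begin{equation}
f_t(H,s)=\int_{w_0}^\infty\sqrt{\big(1-ct\,h(w)\big)\Big(1-ct\,h(w)-\frac{(1-c)t}{w}\Big)}\;\pi_s(dw).
\label{eq:response}
\end{equation}

\begin{proposition}[Mean response of a singular direction]
\label{prop:response}
Let $A_n=[\diag(s_1,\ldots,s_m)\ \ 0]$ have nonnegative, uniformly bounded entries, with $m^{-1}\sum_i\delta_{s_i^2}\to H$ weakly. For each $t>0$, the matrix $\Heat_tQ(A_n)$ is diagonal, and its $i$th entry is zero if $s_i=0$. If $s_{i_n}\to s>0$, then
\[
\big(\Heat_tQ(A_n)\big)_{i_ni_n}\longrightarrow f_t(H,s).
\]
\end{proposition}
The proof is in Appendix~\ref{app:response}. By orthogonal equivariance, the proposition describes every $A$ in its singular basis. We call $\sum_ja_jf_{u_j}(H,s)$ the \emph{response} of a rule. The target response is one. Write $b_K(H,s)$ for the response of the order-$K$ rule minus one.

Let $\mathcal A_n(L)$ contain the matrices whose nonzero singular values lie in $[1/L,L]$. The worst-case bias of order $K$ is
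\begin{equation}
B_K(c)=\sup_{L\ge1}\ \limsup_{n\to\infty}\ \sup_{A\in\mathcal A_n(L)}\norm{\E O^{[K]}-Q(A)}_\op=\sup_{H,s}|b_K(H,s)|.
\label{eq:worst}
\end{equation}
The last supremum is over $s>0$ and measures $H$ supported on $\{0\}\cup[L^{-2},L^2]$ for some $L$. One inequality in \eqref{eq:worst} follows by passing to convergent subsequences. The other holds because changing a single singular value to $s$ does not change $H$.

\section{Sharp limits of inverse-heat correction}
\subsection{Square matrices: first order is optimal}
Let $m=n$ and $\chi>0$. For a probe rule $\PP$, define $B(\PP;\chi)$ by the middle expression in \eqref{eq:worst}, with $O^\PP$ in place of $O^{[K]}$ and with $A$ restricted to invertible matrices satisfying $\nu^2\norm{A^{-1}}_F^2\le\chi$.

\begin{theorem}[Exact minimax bias and exact cost of higher order]
\label{thm:square}
For square matrices the following hold.
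\begin{enumerate}
\item[(a)] For every $\lambda>0$ and $\chi>0$,
\begin{equation}
\min_{\PP:\ \mathrm{mass}\le1+2\lambda}B(\PP;\chi)=\big[1-(1+\lambda)(1-\chi)_+\big]_+ .
\label{eq:minimax}
\end{equation}
The calibrated first-order rule of strength $\lambda$ attains the minimum for all $\chi$ simultaneously.
\item[(b)] For $K\ge1$, the order-$K$ rule has $B(\PP;\chi)=0$ if and only if $\chi\le1/(K+1)$. Moreover,
\[
B_K(1)=\frac1K\binom{K}{\lfloor K/2\rfloor}.
\]
\item[(c)] The order-$K$ response is nonnegative for all $(H,s)$ if and only if $K\le4$.
\end{enumerate}
\end{theorem}
At $c=1$ the two factors in \eqref{eq:response} coincide. The response is then an average of the functions $t\mapsto(1-tx)_+$, and a single weak singular direction isolates any one of them. Appendix~\ref{app:square} solves the resulting scalar problem.

Thus DP-MuonBC cannot be improved by any probe rule with the same magnitude bound of three. For $\chi\ge1$, no probe rule of any mass has worst-case bias below one. Part (b) shows that the magnitude bound in \eqref{eq:source} is attained up to a factor $O(K^{3/2})$ by the \emph{mean} update, so using more probes cannot avoid it. Table~\ref{tab} lists the first orders. At $x=1/3$, order one recovers the weak direction exactly and order five reverses it.

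\begin{table}[ht]
\centering\small
\begin{tabular}{lccccccc}
\toprule
Order $K$&0&1&2&3&4&5&6\\
\midrule
Response at $x=1/2$&$1/2$&$1$&$3/2$&$2$&$5/2$&$3$&$7/2$\\
Response at $x=1/3$&$2/3$&$1$&$1$&$2/3$&$0$&$-1$&$-7/3$\\
\bottomrule
\end{tabular}
\caption{Exact response in the last singular direction of $A=\diag(x^{-1/2},\ldots,x^{-1/2},s)$, as $n\to\infty$ and then $s\downarrow0$. The target is one.}
\label{tab}
\end{table}

\subsection{General shapes: the threshold}
For $c\in(1/2,1]$ define
\begin{equation}
\theta=\arccos(2c-1),\qquad
\Phi(z)=-1-\int_0^1\log|x-z|\,dx,\qquad
\Lambda(c)=\max_{r>0}\Phi(re^{i\theta}).
\label{eq:Lambda}
\end{equation}

\begin{theorem}[Threshold at aspect ratio two]
\label{thm:threshold}
We have $\sup_KB_K(c)<\infty$ if and only if $c\le1/2$. More precisely:
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that, for all $c\le1/2$, $K\ge0$, $H$ and $s$,
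\[
|b_K(H,s)|\le C\min\big\{1,\ (s^2\log(K+2))^{-1/4}\big\}.
\]
\item[(b)] If $1/2<c\le1$, then $\Lambda(c)>0$ and, as $K\to\infty$,
\[
\log B_K(c)=K\Lambda(c)+O_c(\log K).
\]
\item[(c)] If $1/2<c<1$, then for every $s>0$ there are $a>0$ and $\varphi_0\in\R$ such that, as $K\to\infty$,
\[
b_K(\delta_{s^2},s)=\frac{K^{(2c-1)s^2}}{(\log K)^2}\Big[a\cos\big(2\sqrt{c(1-c)}\,s^2\log K+\varphi_0\big)+o(1)\Big].
\]
\end{enumerate}
\end{theorem}
The bias is a high-order finite difference of $t\mapsto f_t$, so its growth is decided by the singularities of this function in $\Re t>0$. For $1/2\le c<1$, we show that $f_t$ is holomorphic and bounded in $|\arg t|<\arccos(2c-1)$ for every spectrum (Appendix~\ref{app:upper}). When all singular values equal $s$, it has branch points at
\[
t=s^2\big(2c-1\pm2i\sqrt{c(1-c)}\big),
\]
on the boundary of that sector (Appendix~\ref{app:lower}). They enter the right half-plane exactly when $c$ passes $1/2$.

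Part (a) needs no small-noise condition. The hierarchy eventually recovers the mean direction even for singular values far below the noise level. Part (c) is the opposite behavior: however small the noise is, the bias oscillates without bound. We have not optimized the exponent $1/4$ in part (a).

\section{Divergence of the corrected optimizer}
With step size $\eta$ and momentum $\beta\in[0,1)$, the full-batch order-$K$ method is
\[
M_k=\beta M_{k-1}+\nabla\mathcal L(W_{k-1})+\nu Z_k,\qquad M_0=0,\qquad W_k=W_{k-1}-\eta O_k^{[K]},
\]
provided that clipping is inactive. The direction $O_k^{[K]}$ is computed from $M_k$ with a fixed number of fresh probes, calibrated to the fresh noise as \citet{kimfan} prescribe.

\begin{theorem}[Divergence on a convex problem]
\label{thm:diverge}
Fix $c\in(1/2,1]$ and $\beta\in[0,1)$. There are constants $K_0$ and $C_0$ with the following property. For each $K\ge K_0$ and all sufficiently large $n$, there are a nonnegative, convex, smooth, Lipschitz loss $\mathcal L$, a clipping threshold that is never exceeded, and a point $W_0$ with $\nabla\mathcal L(W_0)\ne0$, such that:
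\begin{enumerate}
\item[(a)] For the order-$K$ method with any probe counts,
\[
\lim_{\eta\downarrow0}\Pr\big\{\nabla\mathcal L(W_k)=\nabla\mathcal L(W_0)\text{ for all }k,\text{ and }\mathcal L(W_k)\to\infty\big\}=1 .
\]
\item[(b)] For uncorrected DP-Muon with the same map and noise scale,
\[
\limsup_{\eta\downarrow0}\ \limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\E\norm{\nabla\mathcal L(W_k)}_*\le\frac{C_0}{\sqrt K}\norm{\nabla\mathcal L(W_0)}_* .
\]
\end{enumerate}
\end{theorem}
The loss is a Huber function of one linear form. Its gradient has equal singular values of order $\sqrt K$, chosen so that the response is negative in every singular direction (Appendix~\ref{app:diverge}). The stationarity bound of \citet[Theorem 4.3]{kimfan} assumes an output bias below one. Theorem~\ref{thm:diverge} shows that a restriction of this kind is needed for their own hierarchy and map, and that a smaller step size is no substitute for it.

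\section{Conclusion}
For large, accurately orthogonalized matrices, the value of higher-order correction depends on shape. On square blocks, first order already gives the best worst-case bias for its coefficient mass. At aspect ratio two or more, the hierarchy removes the bias at every noise level. At any smaller ratio its worst-case bias grows exponentially, and high orders can turn descent into ascent.

\appendix
\section{The limiting response}
\label{app:response}
\begin{proof}[Proof of Proposition~\ref{prop:response}]
Let $X=A_n+\sqrt{t/n}\,Z$. Changing the signs of row $i$ and column $i$ preserves the law of $X$, so equivariance makes $\E Q(X)$ diagonal. If $s_i=0$, changing the sign of row $i$ alone shows that its $i$th entry is zero.

\emph{The resolvent.} Fix $y>0$ and put
\[
R=R(y)=(XX^\top+y^2I)^{-1},\quad r_i=\E R_{ii},\quad k_i=\E(RX)_{ii},\quad\delta_n=1+\tfrac tn\E\tr R .
\]
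We have $\norm R_\op\le y^{-2}$ and $\norm{RX}_\op\le y^{-1}$. The gradient of $\tr R$ in $X$ is $-2R^2X$, so the Gaussian Poincar\'e inequality gives $\operatorname{Var}(\tr R)=O(1)$. Gaussian integration by parts gives
\begin{align*}
k_i&=s_ir_i-\tfrac tn\E\big[(RX)_{ii}\tr R+(R^2X)_{ii}\big],\\
1-y^2r_i=\E(RXX^\top)_{ii}&=s_ik_i+\tfrac tn\E\Big[R_{ii}(n-m+y^2\tr R)-\sum_j(RX)_{ij}^2\Big].
\end{align*}
Hence, uniformly in $i$,
\[
\delta_nk_i=s_ir_i+o(1),\qquad1=s_ik_i+\big(y^2\delta_n+t(1-c)\big)r_i+o(1).
\]
Take a limit point $\delta\in[1,1+t/y^2]$ of $\delta_n$, and set $w=y^2\delta^2+t(1-c)\delta$. Along the corresponding subsequence,
\begin{equation}
r_i=\frac{\delta}{s_i^2+w}+o(1),\qquad k_i=\frac{s_i}{s_i^2+w}+o(1).
\label{eq:resolvent}
\end{equation}
Averaging the first relation gives $1-ct\,h(w)=1/\delta$. Consequently
\begin{equation}
y^2=w\big(1-ct\,h(w)\big)\Big(1-ct\,h(w)-\frac{(1-c)t}w\Big),
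\label{eq:yw}
\end{equation}
and both parentheses are positive, so $w>w_0$. On $(w_0,\infty)$ the right side increases strictly from $0$ to $\infty$. Thus $w=w(y)$ and $\delta$ are unique, and \eqref{eq:resolvent} holds along the whole sequence.

\emph{Small singular values.} Write $X=\sum_k\sigma_k\mathbf u_k\mathbf v_k^\top$ and $\phi(X)=\sum_k\phi(\sigma_k)\mathbf u_k\mathbf v_k^\top$. Fix $\eps>0$. If $(1-\phi(\sigma))^2\le\eps^2/(\sigma^2+\eps^2)$, then Cauchy--Schwarz gives
\begin{equation}
\big|(\phi(X)-\Polar X)_{ii}\big|^2\le\sum_k(1-\phi(\sigma_k))^2\mathbf u_k(i)^2\le\eps^2R(\eps)_{ii}.
\label{eq:small}
\end{equation}
For $i=i_n$, the expectation of the right side tends to
\[
\frac{\eps^2\delta}{s^2+w}\le\frac{\eps\sqrt w}{s^2+w}\le\frac{\eps}{2s}.
\]
Since $\E\norm X_F^2=O(n)$, Assumption~\ref{ass} and \eqref{eq:ns} show that \eqref{eq:small} applies to $Q$ with probability tending to one. It also applies to
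\[
\phi_\eps(\sigma)=\frac2\pi\int_\eps^\infty\frac{\sigma\,dy}{\sigma^2+y^2},
\]
because $1-\phi_\eps(\sigma)=\frac2\pi\arctan(\eps/\sigma)\le\sin\arctan(\eps/\sigma)$. We have $\E\phi_\eps(X)_{ii}=\frac2\pi\int_\eps^\infty k_i\,dy$ and $|k_i|\le y^{-2}\sqrt{s_i^2+t}$. Let $n\to\infty$ by dominated convergence, and then let $\eps\downarrow0$. This gives
\[
\E Q(X)_{i_ni_n}\longrightarrow\frac2\pi\int_0^\infty\frac{s\,dy}{s^2+w(y)}=\frac2\pi\int_{w_0}^\infty\frac{s\,y(w)}{(s^2+w)^2}\,dw,
\]
where the equality follows from Fubini's theorem. By \eqref{eq:yw}, this is \eqref{eq:response}.
\end{proof}

\section{Exact bias for square matrices}
\label{app:square}
\begin{proof}[Proof of Theorem~\ref{thm:square}]
At $c=1$, the response of a rule is
\begin{equation}
\int\psi(h(w))\,\pi_s(dw),\qquad\psi(x)=\sum_ja_j(1-u_jx)_+ .
\label{eq:hinge}
\end{equation}
The constraint $\nu^2\norm{A^{-1}}_F^2\le\chi$ gives $h(w)\le h(0)\le\chi$ for every limiting spectrum. Conversely, for $0<x<\chi$ and $s>0$, the matrix $\diag(x^{-1/2},\ldots,x^{-1/2},s)$ satisfies the constraint for large $n$. Its limiting spectrum has $h(0)=x$. As $s\downarrow0$ we have $\pi_s\to\delta_0$, so the response in the last direction tends to $\psi(x)$. Therefore
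\begin{equation}
B(\PP;\chi)=\max_{0\le x\le\chi}|\psi(x)-1|.
\label{eq:reduction}
\end{equation}

(a) If the mass is at most $1+2\lambda$, the positive coefficients sum to at most $1+\lambda$. Since $u_j\ge1$, we get $\psi(\chi)\le(1+\lambda)(1-\chi)_+$, which proves the lower bound. The calibrated first-order rule has
\[
\psi(x)=(1+\lambda)(1-x)_+-\big(\lambda-(1+\lambda)x\big)_+=\min\{1,(1+\lambda)(1-x)_+\},
\]
so it attains the bound.

(b) For the order-$K$ rule, $\psi(0)=1$, $\psi$ vanishes on $[1,\infty)$, and $\psi$ is piecewise linear with knots among $1/k$, $1\le k\le K+1$. At these points,
\begin{equation}
\psi(1/k)-1=-\frac1k\sum_{j=0}^{K+1}(-1)^j\binom{K+1}j(k-j)_+
=-\frac1k[z^{k-1}](1-z)^{K-1}=\frac{(-1)^k}K\binom Kk .
\label{eq:knots}
\end{equation}
This is zero at $k=K+1$ and nonzero at $k=K$, which gives the first claim. By \eqref{eq:hinge} and the example above, $B_K(1)=\sup_{x\ge0}|\psi(x)-1|$. Maximizing the absolute value of \eqref{eq:knots} gives the second claim.

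(c) All responses are nonnegative exactly when $\psi\ge0$. This is clear for $K=0$. For $K\ge1$, by \eqref{eq:knots}, it means that $\binom Kk\le K$ for every odd $k$. That holds for $K\le4$ and fails at $k=3$ for $K\ge5$.
\end{proof}

\section{Complex noise variance and upper bounds}
\label{app:upper}
In this appendix $0<c<1$. We keep $\theta$ from \eqref{eq:Lambda} for $c>1/2$ and set $\theta=\pi/2$ for $c\le1/2$. Put
\[
p_0=1-c,\qquad\alpha=\frac{\pi+\theta}2,\qquad\eps_p=\frac{p-p_0}{4(p+1)}\quad(p>p_0).
\]
Sectors exclude the origin, and $C$ denotes an absolute constant that may change between lines.

\subsection{A sector common to all spectra}
\begin{lemma}[Inversion in a sector]
\label{lem:sector}
For $p>p_0$ and $|\arg t|<\theta+2\eps_p$, the equation $p/w+c\,h(w)=1/t$ has exactly one solution $w=W_p(t)$ with $|\arg w|<\alpha$. It is holomorphic in $t$ and satisfies $|W_p(t)-pt|\le\sqrt2|t|$. The segment from $pt$ to $W_p(t)$ lies in
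\[
\{w:|w|\ge3p|t|/4,\ |\arg w|\le3\pi/4\}.
\]
\end{lemma}
\begin{proof}
Let $a=\sin\alpha=\cos(\theta/2)$. Then $a\ge1/\sqrt2$, $c\le a^2$ and $1-a^2\le p_0$. For $|\arg w|\le\alpha$ and $\tau\ge0$,
\[
\Big|\frac w{w+\tau}\Big|\le\frac1a,\qquad2\Re\frac w{w+\tau}-1=\frac{|w|^2-\tau^2}{|w+\tau|^2}\ge-\frac1a .
\]
After scaling to $|w|=1$, the second inequality follows from the nonnegativity of $(1-a)\tau^2+2\tau\cos\alpha+1+a$, whose discriminant is zero. Hence $\zeta(w)=cw\,h(w)$ satisfies
\begin{equation}
|\zeta(w)|\le\sqrt2,\qquad\Re\zeta(w)\ge-\frac{a(1-a)}2\ge-\frac{p_0}4 .
\label{eq:zeta}
\end{equation}
Write $G(w)=p/w+c\,h(w)$. A solution of $G(w)=1/t$ obeys $w=t(p+\zeta(w))$, so $3p|t|/4\le|w|\le(p+\sqrt2)|t|$.

Next we exclude solutions on the boundary rays. If $w=re^{i\alpha}$, then $1/(w+\tau)$ lies on the circle with center $-i/(2ra)$ and radius $1/(2ra)$. Thus
\[
r\Im\frac{e^{i\theta}}{w+\tau}\le\frac{1-\cos\theta}{2a}=\frac{1-a^2}a,\qquad r\Im\frac{e^{i\theta}}w=-a .
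\]
It follows that $r\Im(e^{i\theta}G(w))\le-a(p-p_0)$, while $r|G(w)|\le p+\sqrt2$. Since $\Im G(w)<0$, the angle $\vartheta=\arg(1/G(w))$ lies in $(0,\pi)$, and
\[
\sin(\vartheta-\theta)\ge\frac{a(p-p_0)}{p+\sqrt2}\ge2\eps_p .
\]
So $\vartheta\ge\theta+2\eps_p$. The lower ray is symmetric.

By the argument principle, the number of solutions, counted with multiplicity, is constant on the connected sector $|\arg t|<\theta+2\eps_p$. For $t>0$ all solutions are real, since $\Im G(w)$ and $\Im w$ have opposite signs. On $(0,\infty)$, $G$ decreases from $\infty$ to $0$ with negative derivative. The number is therefore one, and the implicit function theorem gives holomorphy.

Points of the segment have the form $t(p+u\zeta)$ with $u\in[0,1]$, so \eqref{eq:zeta} gives both modulus bounds. If $\Im t\ge0$, both endpoints lie in the convex sector $0\le\arg w\le3\pi/4$. The case $\Im t<0$ is symmetric.
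\end{proof}

\begin{lemma}[Decomposition of the response]
\label{lem:decomp}
Let $\omega(p)=\sqrt{p(p-p_0)}$. For $t>0$,
\begin{equation}
f_t(H,s)-1=\int_{p_0}^2F_p(t)\,\omega'(p)\,dp+F_\infty(t),
\label{eq:decomp}
\end{equation}
where $F_p$ is holomorphic in $|\arg t|<\theta+2\eps_p$ and $F_\infty$ is holomorphic in $|\arg t|<\theta+1/6$. On its sector, each of these functions is bounded by $(C/p_0)\min\{1,|t|/s^2\}$.
\end{lemma}
\begin{proof}
On $\mathbb C\setminus(-\infty,0]$ define the holomorphic function
\[
\Psi(w)=\frac{2s}\pi\int_w^\infty\frac{dz}{\sqrt z\,(s^2+z)^2},
\]
integrating along the ray through $w$. On $(0,\infty)$, both $\Psi$ and $|\Psi'|$ decrease, $\Psi(0+)=s^{-2}$, and $\int_0^\infty\Psi=1$. For $|\arg w|\le3\pi/4$ we have $|s^2+w|\ge(s^2+|w|)\cos(3\pi/8)$, so
\begin{equation}
|\Psi(w)|\le C\Psi(|w|),\qquad|\Psi'(w)|\le C|\Psi'(|w|)|.
\label{eq:Psi}
\end{equation}
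Note that $\pi_s(dw)=-w\Psi'(w)\,dw$. For $t>0$, the map $p(w)=w(1/t-c\,h(w))$ is an increasing bijection from $(w_0,\infty)$ to $(p_0,\infty)$, with inverse $W_p(t)$. Integrating \eqref{eq:response} by parts gives
\[
f_t(H,s)=-t\int_{w_0}^\infty\omega(p(w))\Psi'(w)\,dw=\int_{p_0}^\infty F_p(t)\,\omega'(p)\,dp,\qquad F_p(t)=t\Psi(W_p(t)).
\]
The boundary terms vanish because $\omega(p_0)=0$ and $\Psi(w)=O(w^{-3/2})$. Lemma~\ref{lem:sector} and \eqref{eq:Psi} give
\[
|F_p(t)|\le C|t|\Psi(3p|t|/4)\le C\min\{1/p,\ |t|/s^2\}.
\]

Put $F_\infty=\int_2^\infty F_p\,\omega'\,dp-1$. For $p\ge2$ we have $2\eps_p\ge1/6$ and $1\le\omega'\le\sqrt2$. The integral thus converges locally uniformly, and $|F_\infty|\le C$. Rotating the ray of integration shows that $t\int_0^\infty\Psi(pt)\,dp=1$. Therefore
\[
F_\infty(t)=t\int_2^\infty[\Psi(W_p(t))-\Psi(pt)]\,\omega'\,dp+t\int_2^\infty\Psi(pt)(\omega'-1)\,dp-t\int_0^2\Psi(pt)\,dp .
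\]
By Lemma~\ref{lem:sector}, the first term has modulus at most $C|t|^2\int_0^\infty|\Psi'(3p|t|/4)|\,dp\le C|t|/s^2$. The same bound holds for the other two, since $|\Psi|\le C/s^2$ and $\int_2^\infty(\omega'-1)\,dp\le2$.
\end{proof}

\subsection{Finite differences}
From now on $N=K+1$. Define
\[
D_NF=\sum_{j=1}^N(-1)^{j-1}\binom NjF(j),\qquad\Pi_N(z)=\frac1z\prod_{j=1}^N\Big(1-\frac zj\Big)^{-1}.
\]
The residue of $\Pi_N$ at $j$ is $(-1)^j\binom Nj$. This gives Rice's formula
\begin{equation}
D_NF=\frac1{2\pi i}\int F(z)\Pi_N(z)\,dz,
\label{eq:rice}
\end{equation}
where the contour runs clockwise around a region of holomorphy containing $1,\ldots,N$ but not $0$. For bounded $F$ the region may be unbounded, because $\Pi_N(z)=O(|z|^{-2})$.

Suppose $\theta<\pi/2$. Then $\Phi(0)=0$, $\Phi(re^{i\theta})\to-\infty$ as $r\to\infty$, and
\[
\frac d{dr}\Phi(re^{i\theta})=\int_0^1\frac{x\cos\theta-r}{|x-re^{i\theta}|^2}\,dx=\cos\theta\,\log\frac1r+O_\theta(1)\qquad(r\downarrow0).
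\]
So $\Lambda(c)>0$, and the maximum in \eqref{eq:Lambda} is attained at some $r_*>0$. For $z=re^{\pm i\theta}$ with $1/(2N)\le r\le N^2$, the total variation of $x\mapsto\log|x-z|$ on $[0,N]$ is $O_\theta(\log N)$. Comparing $\sum_j\log|j-z|$ with its integral and using Stirling's formula gives
\begin{equation}
\log|\Pi_N(z)|=N\Phi(z/N)+O_\theta(\log N).
\label{eq:kernel}
\end{equation}

\begin{lemma}[Differences of sectorial functions]
\label{lem:rice}
Let $F$ be holomorphic on a neighborhood of the sector $|\arg z|\le\vartheta$, with $|F(z)|\le\min\{1,|z|/s^2\}$ on that sector.
\begin{enumerate}
\item[(i)] If $\vartheta=\pi/2+\eps$ with $0<\eps\le1/4$, then $|D_NF|\le C\eps^{-1/4}\min\{1,(s^2\log(N+1))^{-1/4}\}$.
\item[(ii)] If $\vartheta=\theta<\pi/2$, then $|D_NF|\le\exp(N\Lambda(c)+O_\theta(\log N))$ as $N\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $L_N=\sum_{j\le N}1/j$. Apply \eqref{eq:rice} to the region $|\arg z|\le\vartheta$, $|z|\ge1/(2L_N)$. On its circular boundary, $|z\Pi_N(z)|\le e^{2|z|L_N}=e$.

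(i) On the rays, $|1-z/j|\ge1+|z|\sin\eps/j$, so $|z\Pi_N(z)|\le(1+|z|L_N\sin\eps)^{-1}$. For each $d\in\{0,1/4\}$ we have $|F(z)|\le(|z|/s^2)^d$. Substituting $x=|z|L_N$ gives
\[
|D_NF|\le C(s^2L_N)^{-d}\Big(1+\int_{1/2}^\infty\frac{x^{-3/4}\,dx}{1+x\sin\eps}\Big)\le C(s^2L_N)^{-d}\eps^{-1/4}.
\]
Finally, $L_N\ge\log(N+1)$.

(ii) On the rays, use \eqref{eq:kernel} for $|z|\le4N$ and $|\Pi_N(z)|\le2/|z|^2$ for $|z|\ge4N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a) and of the upper bound in (b) for $c<1$]
We have $b_K=D_N(f_\bullet-1)$. Apply $D_N$ to \eqref{eq:decomp}. If $c\le1/2$, then $p_0\ge1/2$. Use Lemma~\ref{lem:rice}(i) with $\eps=\eps_p$ for $F_p$ and with $\eps=1/12$ for $F_\infty$. On $(p_0,2)$,
\[
\eps_p^{-1/4}\omega'(p)\le C(p-p_0)^{-3/4},
\]
whose integral is bounded by an absolute constant. This proves (a), including the critical case $c=1/2$. If $1/2<c<1$, Lemma~\ref{lem:rice}(ii) gives the upper bound in (b), uniformly in $H$ and $s$.
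\end{proof}

\section{Flat spectra and lower bounds}
\label{app:lower}
Put $g(t)=f_t(\delta_1,1)$. By scaling, $f_t(\delta_S,\sqrt S)=g(t/S)$. For $v\ge0$ define
\[
G_N(S,v)=\sum_{j=1}^N(-1)^{j-1}\binom Nj\,g\Big(\frac{v+j}S\Big).
\]
Then $b_K(\delta_S,\sqrt S)=G_N(S,0)-1$. The offset $v$ will represent old noise stored in the momentum.

\subsection{The branch points}
\begin{lemma}[Continuation and jump]
\label{lem:jump}
Let $1/2<c<1$. The function $g$ extends to a bounded holomorphic function on
\[
\Omega=\{\Re t>0\}\setminus\{e^{i\varphi}:\theta\le|\varphi|<\pi/2\}.
\]
It has continuous boundary values on both sides of the two open arcs. Their difference at $e^{i\varphi}$ is $(j_0+o(1))(\varphi-\theta)$ as $\varphi\downarrow\theta$, for some $j_0\ne0$.
\end{lemma}
\begin{proof}
Let $\xi_\pm$ be the roots of $\xi^2-(1+t)\xi+ct$. For $t>0$ they satisfy $0<\xi_-<1<\xi_+$. Substituting $x=1/(1+w)$ in \eqref{eq:response}, and then $x=u/\xi_+$, gives
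\begin{align}
g(t)&=\frac2\pi\int_0^{1/\xi_+}x^{-1/2}\sqrt{1-ctx}\,\sqrt{1-\xi_+x}\,\sqrt{1-\xi_-x}\,dx\label{eq:g1}\\
&=\frac2\pi\,\xi_+^{-1/2}\int_0^1\sqrt{\frac{1-u}u}\,\sqrt{1-u\xi_-}\,\sqrt{1-u\xi_-/\xi_+}\,du .\label{eq:g2}
\end{align}
For complex $t\ne0$, the ratio $\rho$ of the roots satisfies
\begin{equation}
\rho+\rho^{-1}+2=(t+t^{-1}+2)/c .
\label{eq:ratio}
\end{equation}
So $|\rho|=1$ exactly when $t+t^{-1}\in[-2,4c-2]$. In $\Re t>0$ this describes the two arcs. On $\Omega$ we can therefore label the roots holomorphically by $|\xi_+|>|\xi_-|$. If $t$ is not real, neither root is real, since $t(c-\xi)=\xi(1-\xi)$ and $\xi\ne c$. Thus \eqref{eq:g2}, with principal square roots, is holomorphic on $\Omega$ and continuous up to each side of the arcs. It is bounded because $|\xi_+|\ge|1+t|/2\ge1/2$ and $|1-u\xi_-|\le3|\xi_+|$.

At an interior point of an arc, $\rho\ne\pm1$, so there is a local holomorphic labeling $\xi_1,\xi_2$ of the roots. Across the arc, $\Im(t+t^{-1})$ changes sign. By \eqref{eq:ratio}, so does $|\xi_1/\xi_2|-1$. The two boundary values of $g$ are therefore the integrals \eqref{eq:g1} along the segments from $0$ to $x_1=1/\xi_1$ and from $0$ to $x_2=1/\xi_2$.

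On the arc, $|x_1|=|x_2|=c^{-1/2}$. As $\varphi\downarrow\theta$, both points tend to $x_*=c^{-1/2}e^{-i\theta/2}$. The integrand in \eqref{eq:g1} is holomorphic on the half-disc $|x|<c^{-1/2}$, $\Re x>0$. It is continuous on the closure, apart from an integrable singularity at $0$. For $\varphi$ near $\theta$, Cauchy's theorem thus identifies the jump with the integral along the chord from $x_1$ to $x_2$. Writing $x=x_1+u(x_2-x_1)$, this equals
\[
\pm\frac{2i}\pi\sqrt{ct}\,(x_2-x_1)^2\int_0^1\sqrt{u(1-u)}\;x^{-1/2}\sqrt{1-ctx}\,du .
\]
The last integral has a nonzero limit because $|cx_*|=\sqrt c<1$. Also
\[
(x_2-x_1)^2=(t-e^{i\theta})(t-e^{-i\theta})/(ct)^2
\]
has a simple zero at $t=e^{i\theta}$. By continuity the sign is constant for $\varphi$ near $\theta$. This proves the claim.
\end{proof}

Choose $x_0\in(0,1)$ with $v+x_0<S\cos\theta$, and define $\varphi_1\in(\theta,\pi/2)$ by $S\cos\varphi_1=v+x_0$. Apply \eqref{eq:rice} to $g((v+z)/S)$ on the half-plane $\Re z>x_0$, slit along the images of the two arcs. On the vertical line,
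\[
|\Pi_N(z)|\le\frac1{|z||1-z|}\prod_{j=2}^N\Big(1-\frac{x_0}j\Big)^{-1}=\frac{O(N^{x_0})}{|z||1-z|}.
\]
The two slits give conjugate contributions. Hence
\begin{equation}
G_N(S,v)=S\,\Re\int_\theta^{\varphi_1}J(\varphi)\,\Pi_N(Se^{i\varphi}-v)\,d\varphi+O_{c,x_0}(N^{x_0}).
\label{eq:arc}
\end{equation}
Here $J(\varphi)$ is $e^{i\varphi}/\pi$ times the suitably oriented jump of $g$. It is bounded, and $J(\varphi)=(J_0+o(1))(\varphi-\theta)$ with $J_0\ne0$.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(c)]
Fix $S=s^2$ and $v=0$. By Gauss's product for the gamma function, $\Pi_N(z)=-\Gamma(-z)N^z(1+o(1))$ uniformly on the arc in \eqref{eq:arc}. Substitute $\varphi=\theta+u/\log N$. Since $\cos\theta-\cos\varphi\ge(\varphi-\theta)\sin\theta$, dominated convergence shows that the integral equals
\[
\frac{N^{Se^{i\theta}}}{(\log N)^2}\Big(-J_0\,\Gamma(-Se^{i\theta})\int_0^\infty u\,e^{iSe^{i\theta}u}\,du+o(1)\Big).
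\]
The last integral is $-(Se^{i\theta})^{-2}$, so the constant is nonzero. Since $0<x_0<S\cos\theta$, both the error in \eqref{eq:arc} and the target $1$ are of smaller order. Take real parts, using $e^{i\theta}=2c-1+2i\sqrt{c(1-c)}$ and $N/K\to1$.
\end{proof}

\subsection{Large negative responses}
\begin{lemma}[Reversal at every high order]
\label{lem:negative}
Fix $c\in(1/2,1]$ and $v\ge0$. There are $S_N=\Theta(N)$ with $G_N(S_N,v)\to-\infty$. If $c<1$, they can be chosen so that $\log|G_N(S_N,v)|=N\Lambda(c)+O(\log N)$.
\end{lemma}
\begin{proof}
First let $c<1$, and take $x_0=1/2$ in \eqref{eq:arc}. Let $S$ range over $[r_*N,r_*N+L_0]$, for a constant $L_0$ chosen below. For $\varphi\in[\theta,\pi/2]$ put
\[
\ell(\varphi)=\int_0^1\frac{ir_*e^{i\varphi}}{r_*e^{i\varphi}-x}\,dx,\qquad\text{so that}\qquad
\Re\ell(\varphi)=\int_0^1\frac{xr_*\sin\varphi}{|r_*e^{i\varphi}-x|^2}\,dx .
\]
The real part is bounded below by a positive constant. We have $\Pi_N'/\Pi_N=-\sum_{j=0}^N(z-j)^{-1}$. Riemann sums give, uniformly in $S$ and $\varphi$,
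\begin{align}
\partial_\varphi\log\Pi_N(Se^{i\varphi}-v)&=-N\ell(\varphi)+O(1),\label{eq:dphi}\\
\partial_S\log\Pi_N(Se^{i\theta}-v)&=i\ell(\theta)/r_*+O(1/N).\label{eq:dS}
\end{align}
Substitute $\varphi=\theta+u/N$ in \eqref{eq:arc}. By \eqref{eq:dphi} and dominated convergence, uniformly in $S$,
\begin{equation}
G_N(S,v)=\frac S{N^2}\Re\Big[\Pi_N(Se^{i\theta}-v)\Big(\frac{J_0}{\ell(\theta)^2}+o(1)\Big)\Big]+O(\sqrt N).
\label{eq:main}
\end{equation}
Take $L_0=4\pi r_*/\Re\ell(\theta)$. By \eqref{eq:dS}, for large $N$ the argument of $\Pi_N(Se^{i\theta}-v)$ makes a full turn as $S$ crosses its interval. Choose $S_N$ so that $\Pi_N(S_Ne^{i\theta}-v)J_0/\ell(\theta)^2$ is real and negative. Within bounded distance of $r_*Ne^{i\theta}$, the logarithmic derivative of $\Pi_N$ is bounded. So \eqref{eq:kernel} gives
\[
\log|\Pi_N(S_Ne^{i\theta}-v)|=N\Lambda(c)+O(\log N).
\]
Since $\Lambda(c)>0$, both claims follow from \eqref{eq:main}.

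Now let $c=1$. Then $g(t)=\int(1-t/(1+w))_+\,\pi_1(dw)=1-t/4+\varrho(t)$, where $\varrho=0$ on $[0,1]$ and
\[
\varrho(1+x)=\frac2\pi\int_0^x\frac{(x-w)\sqrt w}{(1+w)^3}\,dw\sim\frac8{15\pi}x^{5/2}\qquad(x\downarrow0).
\]
Choose $l\in\{4,5\}$ with $N-l$ odd, and set $S_N=v+N-l$. For $N\ge2$, $D_N$ sends an affine function to its value at zero. Hence
\[
G_N(S_N,v)=1-\frac v{4S_N}+\sum_{j=1}^l(-1)^j\binom N{l-j}\varrho\Big(1+\frac j{S_N}\Big).
\]
The term $j=1$ is negative and of order $N^{l-7/2}\to\infty$. The other terms of the sum are $O(N^{l-9/2})$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:threshold}]
For $1/2<c<1$, Lemma~\ref{lem:negative} with $v=0$ gives the lower bound in (b). For $c=1$, $\Phi(r)$ is the binary entropy on $[0,1]$ and decreases on $[1,\infty)$. So $\Lambda(1)=\log2$, and (b) follows from Theorem~\ref{thm:square}(b). Parts (a) and (b) give the stated equivalence.
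\end{proof}

\section{A divergent convex instance}
\label{app:diverge}
\begin{proof}[Proof of Theorem~\ref{thm:diverge}]
Put $v=\beta^2/(1-\beta^2)$. By Lemma~\ref{lem:negative}, for all large $K$ there is $S=\Theta(K)$ with $G_{K+1}(S,v)\le-1$. Define
\[
G=(1-\beta)\sqrt S\,[I_m\ \ 0],\qquad\mathcal L(W)=\mathrm{hub}(\langle G,W\rangle),\qquad
\mathrm{hub}(x)=\begin{cases}x^2/2,&|x|\le1,\\|x|-1/2,&|x|>1.\end{cases}
\]
Give every record this loss and include every record at each step. The clipping threshold $\norm G_F$ is never exceeded. Choose $W_0$ with $\langle G,W_0\rangle=2$, so that $\nabla\mathcal L(W_0)=G$.

(a) Consider the auxiliary run that uses the same noise and probes but receives the gradient $G$ at every step. Its directions $\widetilde O_k$ do not depend on $\eta$. Extend the noise sequence to negative times and set
\[
M_k^*=\frac G{1-\beta}+\nu\sum_{j\ge0}\beta^jZ_{k-j}.
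\]
The auxiliary momentum is $M_k^*-\beta^kM_0^*$. Let $O_k^*$ be the direction computed from $M_k^*$ with the same probes. Since $Q$ is Lipschitz, $\widetilde O_k-O_k^*\to0$ almost surely. The sequence $O_k^*$ is a bounded stationary function of an i.i.d.\ sequence, so the ergodic theorem applies to it.

The entries of $M_k^*$ are independent Gaussians of variance $(v+1)\nu^2$. With the order-$K$ coefficients $a_j$, Proposition~\ref{prop:response} gives, as $n\to\infty$,
\[
\E\langle G,O_k^*\rangle=\sum_{j=1}^{K+1}a_j\big\langle G,\Heat_{v+j}Q(\sqrt S\,[I_m\ \ 0])\big\rangle=\norm G_*\big(G_{K+1}(S,v)+o(1)\big).
\]
Fix $n$ large enough that this is negative. Then $\Sigma_k=\sum_{j\le k}\langle G,\widetilde O_j\rangle\to-\infty$ almost surely, and so $\sup_k\Sigma_k<\infty$ almost surely. The event $\eta\sup_k\Sigma_k\le1$ therefore has probability tending to one as $\eta\downarrow0$. On this event, induction shows that the actual run equals the auxiliary run, with $\langle G,W_k\rangle=2-\eta\Sigma_k\ge1$. Its gradient is always $G$ and its loss tends to infinity.

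(b) We use Theorem F.1 of \citet{kimfan}. Specialize it to one $m\times n$ block, full batches, an inactive clipping threshold $C_{\rm clip}$, and a nonnegative loss whose gradient is $L$-Lipschitz from operator norm to nuclear norm. Bounding its momentum-averaging factor $\Gamma_T$ by one, it states that
\[
\frac1T\sum_{k=0}^{T-1}\E\norm{\nabla\mathcal L(W_k)}_*\le\frac{\mathcal L(W_0)}{\eta T}+\frac{L\eta}2+\frac{2L\eta\beta}{1-\beta}+2\nu m\sqrt n+\frac{m(\gamma+C_{\rm clip}+\nu\sqrt{mn})}{\sqrt{2e(\kappa+1)^q}}.
\]
Here $L=\norm G_*^2$, $\nu\sqrt n=1$ and $C_{\rm clip}\le\sqrt{Sm}$. By Assumption~\ref{ass}, the last term is at most $m$ for large $n$. The double limit in (b) is thus at most
\[
3m=\frac{3\norm G_*}{(1-\beta)\sqrt S}.
\]
Since $S=\Theta(K)$, this proves the claim.
\end{proof}
\end{document}
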